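# The Degrees of Freedom in the Functional Equations of Undiscounted Markov Renewal Programs and Games

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We describe the set of relative-value vectors of an undiscounted zero-sum Markov renewal game with $N$ states and arbitrary action sets. The gain vector is fixed, and we assume only that a solution exists. We characterize the dimension $d^*$ of the solution set combinatorially. The set is a union of at most $(2N^2)^N$ pieces, within each of which a solution is determined by at most $d^*$ of its components; exponentially many pieces can be necessary. Outside a subset of dimension at most $d^*-1$, the solutions near a given one are parametrized by $d^*$ independent constants.

For a single decision maker we obtain $d^*$ from any one solution by merging sets of states at most $N-1$ times. With finite action sets, $d^*$ is then the number $n^*$ of Schweitzer and Federgruen. With arbitrary action sets, our count replaces the upper bound $d^*\le n^*$ of Akian and Gaubert by an exact value.

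KEY WORDS & PHRASES: *Markov renewal programs, stochastic games, average return, functional equations, degrees of freedom*

## I. INTRODUCTION

We study the set $V$ of vectors $v\in E^N$ that satisfy

$$(1.1)\qquad v_i=\inf_{l\in\Lambda(i)}\ \sup_{k\in L(i,l)}\Big[q_i^{kl}-\sum_{j=1}^N H_{ij}^{kl}g_j+\sum_{j=1}^N P_{ij}^{kl}v_j\Big],\qquad i\in\Omega=\{1,\dots,N\}.$$

Here $\Lambda(i)$ and $L(i,l)$ are arbitrary non-empty sets, each row $P_i^{kl}$ is a probability vector, and the real arrays $q$, $H$ and $g$ are given. Our only standing assumption is that $V\neq\emptyset$.

If every $\Lambda(i)$ is a singleton, (1.1) is the second functional equation of multichain Markov renewal programming. In that case $g$ is the maximal gain rate vector, and $k$ ranges over the alternatives that are optimal in the first equation, $g_i=\max_k\sum_jP_{ij}^kg_j$. The general form covers zero-sum games, where $k$ and $l$ may be mixed actions (cf. FEDERGRUEN [8]). We do not treat the existence of solutions; for one decision maker with compact action sets, see SCHWEITZER [12].

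For one decision maker with finitely many alternatives, SCHWEITZER & FEDERGRUEN [13], extending ROMANOVSKY [11], proved that $V$ is parametrized by a convex polyhedron of dimension $n^*$. This is the number of *critical classes*, obtained by uniting overlapping subchains of maximal-gain policies. WAN, YU & SUTTON [14] use this structure in reinforcement learning. AKIAN & GAUBERT [1] allowed arbitrary action sets and obtained a convex parameter set of dimension *at most* $n^*$. They pointed out that their critical graph does not determine the dimension.

Less is known for two players. AKIAN, GAUBERT & HOCHART [2] characterized uniqueness up to one additive constant, using sets of states called dominions. AKIAN, GAUBERT & VANNUCCI [3] showed that the possible sets $V$ are the closed sets that are invariant under adding constants and are lattices in the induced order. They also proved that these sets are hyperconvex, and gave a cell decomposition for deterministic games with finite action sets. For real analytic operators, LINS [10] showed that $V$ is isometric to an affine space. To our knowledge, no counterpart of the theorem on $n^*$ degrees of freedom has been available for general games.

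We supply one. Call a non-empty set of states $B$ *detached* at $v\in V$ if the equations (1.1) with $i\in B$ remain true when any sufficiently small constant is added to the components of $v$ in $B$. Let $n(v)$ be the largest number of disjoint sets detached at $v$, and put

$$(1.2)\qquad d^*=\max_{v\in V}n(v).$$

We prove the following.

1. $V$ is a union of at most $(2N^2)^N$ pieces. On each piece, the restriction to some set of at most $d^*$ components is an isometry for the maximum norm. The topological and Hausdorff dimensions of $V$ both equal $d^*$ (theorem 4.2, corollary 4.3).
2. Except at the points of finitely many pieces of dimension at most $d^*-1$, the set $V$ has locally the form found in [13]. Nearby solutions differ by constants on $d^*$ disjoint sets of states, these constants can be chosen independently, and they determine the solution (theorem 5.2).
3. For one decision maker, a merging procedure started from any solution yields $d^*$ and the sets that carry the constants. A second run yields the dimension of the cone of rays of the parameter set (theorem 6.2).

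The bound on the number of pieces does not depend on the action sets, and no bound smaller than exponential in $N$ is possible (example 2). In a game, $d^*$ cannot in general be found from the local behaviour at an arbitrary solution (example 1).

Section II fixes the notation. Section III shows that detached sets carry independent constants, and section IV gives the decomposition of $V$. The local structure is obtained in section V. Section VI treats Markov renewal programs.

## II. NOTATIONS AND PRELIMINARIES

We write $\|x\|=\max_i|x_i|$, and all distances refer to this norm. The indicator vector of $B\subseteq\Omega$ is $1_B$, with $\underline1=1_\Omega$ and $\bar B=\Omega\setminus B$. Let $r_i^{kl}=q_i^{kl}-\sum_jH_{ij}^{kl}g_j$, and let $(Tv)_i$ be the right-hand side of (1.1). Then

$$(2.1)\qquad x\le y\ \Rightarrow\ Tx\le Ty,\qquad\qquad T(x+c\underline1)=Tx+c\underline1 .$$

Since $V\ne\emptyset$, it follows that $T$ is finite everywhere and that $\|Tx-Ty\|\le\|x-y\|$. In particular $V$ is closed. Apart from corollary 5.3, the results of sections II–V use only (2.1), so they hold for every map with these two properties that has a fixed point.

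For $x\in E^N$, let
$$M(x)=\{i\mid x_i=\max_jx_j\}.$$
We use two elementary facts:

(2.2) If $M(x)\cap M(y)\neq\emptyset$, then $M(x+y)=M(x)\cap M(y)$.

(2.3) For fixed $x$ and sufficiently small $\|y\|$, the set $M(x+y)$ consists of the states that maximize $y$ over $M(x)$.

A set $X\subseteq E^N$ is a *piece of order* $m$ if there is a set $J$ of at most $m$ states such that

$$(2.4)\qquad M(w-v)\cap J\ne\emptyset\qquad\text{for all }v,w\in X.$$

Applying (2.4) to $(v,w)$ and to $(w,v)$ gives $\|w-v\|=\max_{j\in J}|w_j-v_j|$. So restriction to $J$ maps $X$ isometrically into $E^{|J|}$. The only piece of order $0$ is the empty set.

Call $x$ a *subsolution* if $x\le Tx$, and a *supersolution* if $x\ge Tx$.

**LEMMA 2.1.**

(a) *The componentwise maximum of finitely many subsolutions is a subsolution. The minimum of finitely many supersolutions is a supersolution.*

(b) *Let $\underline x\le\bar x$, where $\underline x$ is a subsolution and $\bar x$ a supersolution. Then $\lim_nT^n\underline x$ and $\lim_nT^n\bar x$ exist, belong to $V$, and lie between $\underline x$ and $\bar x$.*

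PROOF. Part (a) follows from monotonicity. For (b), observe that $\underline x\le T^n\underline x\le T^{n+1}\underline x\le T^{n+1}\bar x\le T^n\bar x\le\bar x$, and that $T$ is continuous. □

## III. PROPERTIES OF DETACHED SETS

Fix $v\in V$. A non-empty set $A$ is *raisable* at $v$ if $v+\varepsilon1_A$ is a subsolution for some $\varepsilon>0$. A non-empty set $D$ is *lowerable* at $v$ if $v-\varepsilon1_D$ is a supersolution for some $\varepsilon>0$. By (2.1), the required inequalities hold automatically outside $A$ and $D$, and the two conditions are respectively equivalent to

$$(3.1)\qquad T(v-\varepsilon1_{\bar A})_i=v_i\quad(i\in A),\qquad\qquad T(v+\varepsilon1_{\bar D})_i=v_i\quad(i\in D).$$

Each condition persists when $\varepsilon$ is decreased. A set is therefore detached exactly when it is both raisable and lowerable. The set $\Omega$ is always detached.

The first condition in (3.1) says that the maximizer loses nothing if a small fine is charged for leaving $A$. The second says the same of the minimizer and $D$. These sets are the dominions of the two players in the local game of [2]. It is proved there that $v$ is unique up to a multiple of $\underline1$ if and only if every raisable set meets every lowerable set.

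**LEMMA 3.1.** *Let $v,w\in V$.*

(a) *A union of sets raisable at $v$ is raisable at $v$. The same holds for lowerable sets.*

(b) *$M(w-v)$ is raisable at $v$ and lowerable at $w$.*

(c) *If $B$ is detached at $v$, then it is detached at every $u\in V$ sufficiently close to $v$ for which $u-v$ is constant on $B$.*

PROOF.

(a) Take a common $\varepsilon$ and apply lemma 2.1(a).

(b) Let $F=M(w-v)$ and $\delta=\max_i(w_i-v_i)$. For small $\varepsilon>0$ we have $w-\delta\underline1\le v-\varepsilon1_{\bar F}$. Hence, for $i\in F$,
$$v_i\ge T(v-\varepsilon1_{\bar F})_i\ge w_i-\delta=v_i,\qquad w_i\le T(w+\varepsilon1_{\bar F})_i\le v_i+\delta=w_i .$$

(c) Let (3.1) hold with $A=D=B$ and $\varepsilon=2\rho$. Suppose that $\|x-v\|\le\rho$ and that $x-v$ equals a constant $c$ on $B$. Then $x-c\underline1$ lies between $v-2\rho1_{\bar B}$ and $v+2\rho1_{\bar B}$, so $(Tx)_i=v_i+c=x_i$ for $i\in B$. If $\|u-v\|<\rho$, this applies to $x=u+t1_B$ for all small $|t|$. □

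The next lemma constructs solutions with prescribed components.

**LEMMA 3.2.** *Let $A_1,\dots,A_m$ be raisable and $D_1,\dots,D_m$ lowerable at $v\in V$, with $A_\alpha\cap D_\alpha\ne\emptyset$ for each $\alpha$. For sufficiently small $\varepsilon>0$, there is a map $\psi$ with values in $V$, defined for all $y\in[-\varepsilon,\varepsilon]^m$ that satisfy*

$$(3.2)\qquad y_\alpha\le y_\beta\quad\text{whenever }A_\alpha\cap D_\beta\neq\emptyset,$$

*such that:*

(a) *$\psi(y)_i=v_i+y_\alpha$ for $i\in A_\alpha\cap D_\alpha$;*

(b) *$(\min y)\underline1\le\psi(y)-v\le(\max y)\underline1$;*

(c) *$\|\psi(y)-\psi(y')\|=\|y-y'\|$.*

PROOF. Choose $\varepsilon$ so that (3.1) holds for all the given sets with $2\varepsilon$ in place of $\varepsilon$. Define, componentwise,
$$\underline x(y)=\max_\alpha\big[v+(\min y)\underline1+(y_\alpha-\min y)1_{A_\alpha}\big],$$
$$\bar x(y)=\min_\beta\big[v+(\max y)\underline1-(\max y-y_\beta)1_{D_\beta}\big].$$
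By lemma 2.1(a), these are a subsolution and a supersolution respectively.

The number $\underline x(y)_i-v_i$ is either $\min y$ or some $y_\alpha$ with $i\in A_\alpha$. The number $\bar x(y)_i-v_i$ is either $\max y$ or some $y_\beta$ with $i\in D_\beta$. So (3.2) gives $\underline x(y)\le\bar x(y)$. By lemma 2.1(b), the vector $\psi(y)=\lim_nT^n\underline x(y)$ belongs to $V$ and lies between the two.

This gives (b). It also gives (a), because $\bar x(y)_i\le v_i+y_\alpha\le\underline x(y)_i$ on $A_\alpha\cap D_\alpha$. Finally, $\underline x(y)_i-v_i$ is the maximum of $\min y$ and a fixed set of components of $y$. Hence $\underline x$ is nonexpansive, and so is $\psi$. The reverse inequality in (c) follows from (a). □

**THEOREM 3.3.** *(Local Independence.) Let $B_1,\dots,B_m$ be disjoint sets detached at $v\in V$. For sufficiently small $\varepsilon>0$, there is an isometric embedding $\psi:[-\varepsilon,\varepsilon]^m\to V$ such that:*

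(a) *$\psi(y)-v$ equals $y_\alpha$ on $B_\alpha$, and all its components lie between $\min y$ and $\max y$;*

(b) *$B_1,\dots,B_m$ are detached at every $\psi(y)$.*

PROOF. Apply lemma 3.2 with $A_\alpha=D_\alpha=B_\alpha$, for which (3.2) imposes no restriction. Part (b) follows from lemma 3.1(c). □

**EXAMPLE 1.** Let $N=3$ and
$$Tx=\big(x_1,\ x_2,\ \min[\max(x_1,x_2),\max(x_2,x_3)]\big).$$
Then $V=\{v\mid v_2\le v_3\le\max(v_1,v_2)\}$, a solid wedge with a half-plane attached. Here $n(v)=3$ if $v_2<v_3<v_1$, and $n(v)=2$ at all other solutions. Near a solution with $v_1<v_2$, the map $T$ agrees with $x\mapsto(x_1,x_2,x_2)$, whose solution set is a plane. Thus the local behaviour at one solution need not determine $d^*$.

## IV. PROPERTIES OF V: A FINITE DECOMPOSITION

Theorem 3.3 shows that $V$ has at least $d^*$ degrees of freedom. For the converse we attach a directed graph to each solution. Its final classes will take the place of the subchains of a maximal-gain policy.

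For each $v\in V$ and $i\in\Omega$, fix the following two sets:

- $A_i(v)$ has least cardinality among the sets $M(z-v)$, $z\in V$, that contain $i$;
- $D_i(v)$ has least cardinality among the sets $M(v-z)$, $z\in V$, that contain $i$.

Both exist, since $z=v$ gives $\Omega$. Let $G(v)$ be the graph on $\Omega$ with an arc from $i$ to every $j\in A_i(v)\cup D_i(v)$. A *final class* is a strongly connected component that no arc leaves. Let $s(v)$ be the number of final classes.

**LEMMA 4.1.** *Let $v,w\in V$.*

(a) *Every final class of $G(v)$ is detached at $v$. Hence $s(v)\le n(v)$.*

(b) *If $i\in M(w-v)$ and $|A_i(v)|=|A_i(w)|$, then $A_i(w)\subseteq M(w-v)$.*

(c) *If $i\in M(w-v)$ and $|D_i(v)|=|D_i(w)|$, then $D_i(v)\subseteq M(w-v)$.*

PROOF.

(a) A final class $B$ satisfies $B=\bigcup_{i\in B}A_i(v)=\bigcup_{i\in B}D_i(v)$. Apply parts (a) and (b) of lemma 3.1.

(b) Write $A_i(w)=M(z-w)$ with $z\in V$. This set and $M(w-v)$ both contain $i$, so (2.2) gives
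$$i\in M(z-v)=A_i(w)\cap M(w-v).$$
By the minimality of $A_i(v)$, the intersection has at least $|A_i(v)|=|A_i(w)|$ members. It is therefore all of $A_i(w)$.

(c) Write $D_i(v)=M(v-z)$ with $z\in V$. Then $i\in M(w-z)=M(w-v)\cap D_i(v)$, and this set has at least $|D_i(w)|=|D_i(v)|$ members. □

**THEOREM 4.2.** *(Finite Decomposition.) For each $m$, the set $\{v\in V\mid s(v)\le m\}$ is a union of at most $(2N^2)^N$ pieces of order $m$. In particular, $V$ is a union of at most $(2N^2)^N$ pieces of order $d^*$.*

PROOF. Let $s(v)\le m$. Form $J$ by choosing one state from each final class of $G(v)$. From every state there is a path to $J$. For each $i\notin J$, choose the first arc $i\to j(i)$ of a shortest such path, and choose one of the sets $A_i(v)$, $D_i(v)$ that contains $j(i)$.

The *label* of $v$ consists of $J$ together with the following data for each $i\notin J$: the state $j(i)$, the letter ($A$ or $D$) of the chosen set, and the cardinality of that set. There are $N-1$ possibilities for $j(i)$, and the cardinality lies between $2$ and $N$. So the number of labels is at most
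$$\big(1+2(N-1)^2\big)^N\le(2N^2)^N .$$

Suppose that $v$ and $w$ have the same label, and let $i\in M(w-v)\setminus J$. If the letter at $i$ is $A$, then $j(i)\in A_i(w)\subseteq M(w-v)$ by lemma 4.1(b). If it is $D$, then $j(i)\in D_i(v)\subseteq M(w-v)$ by lemma 4.1(c). Iterating $i\mapsto j(i)$ therefore leads to $J$ without leaving $M(w-v)$. This proves (2.4) for the solutions with a given label.

The last assertion follows from $s(v)\le n(v)\le d^*$. □

For a non-empty, relatively open subset $U$ of $V$, put
$$d(U)=\max_{v\in U}n(v).$$

**COROLLARY 4.3.** *The topological dimension and the Hausdorff dimension of $U$ both equal $d(U)$. In particular, $V$ has dimension $d^*$.*

PROOF. By theorem 3.3, $U$ contains an isometric copy of a cube of dimension $d(U)$. By lemma 4.1(a) and theorem 4.2, $U$ is a finite union of sets isometric to subsets of $E^{d(U)}$. This gives the Hausdorff dimension and the lower bound on the topological dimension. The topological dimension of a separable metric space is at most its Hausdorff dimension [9, ch. VII]. □

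**EXAMPLE 2.** Let $N\ge3$ and $h=\lfloor N/2\rfloor$. Write $x_{[1]}\ge\dots\ge x_{[N]}$ for the ordered components of $x$, and put
$$(Tx)_i=\max\big(x_{[h+1]},\ \min(x_i,x_{[h]})\big).$$
By the distributive law, $(Tx)_i$ is a minimum of maxima of components of $x$. So $T$ comes from a deterministic game with finitely many alternatives and zero rewards.

A vector is fixed exactly when all its components lie between $x_{[h+1]}$ and $x_{[h]}$. Thus
$$V=\{c\underline1+t1_A\mid c\in E^1,\ t\ge0,\ |A|=h\},$$
and $d^*=2$ by corollary 4.3.

For distinct $h$-sets $A$ and $A'$ we have $M(1_A-1_{A'})=A\setminus A'$. If a piece with coordinate set $J$ contains both $1_A$ and $1_{A'}$, then neither of $A\cap J$ and $A'\cap J$ contains the other. A piece of order $2$ therefore contains at most two of the vectors $1_A$, and at least $\frac12\binom Nh$ such pieces are needed.

Consequently, the logarithm of the worst-case number of pieces lies between constant multiples of $N$ and of $N\log N$. We do not determine its exact order.

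## V. THE $d^*$ DEGREES OF FREEDOM IN V

Call $v\in V$ *regular of order* $m$ if there are disjoint non-empty sets $B_1,\dots,B_m$ and an $\varepsilon>0$ with the following properties:

(5.1) For every $w\in V$ with $\|w-v\|<\varepsilon$, the difference $w-v$ has a constant value $y_\alpha$ on each $B_\alpha$.

(5.2) The map $w\mapsto y$ is an isometry from the set of these $w$ onto $(-\varepsilon,\varepsilon)^m$.

The points that are regular of order $m$ form a relatively open subset of $V$. To show that few points fail to be regular, we first limit the raisable and lowerable sets at a solution where $n(\cdot)$ is locally maximal.

Throughout this section, $U$ is a non-empty, relatively open subset of $V$, and $d=d(U)$.

**LEMMA 5.1.** *Let $B_1,\dots,B_d$ be disjoint sets detached at $u\in U$, and let $R$ be their union. Let $A$ be raisable and $D$ lowerable at $u$.*

(a) *Both $A$ and $D$ meet $R$.*

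(b) *If $A\cap R\subseteq B_1$ and $D\cap R\subseteq B_1$, then $A\cap D\neq\emptyset$.*

PROOF. Suppose that an assertion fails. We apply lemma 3.2 at $u$ to $d+1$ pairs $(A_\alpha,D_\alpha)$, $\alpha=0,\dots,d$. The pairs not specified below are $(B_\alpha,B_\alpha)$.

- If $A\cap R=\emptyset$, take $(A_0,D_0)=(A,\Omega)$. Then (3.2) says that $y_\alpha\le y_0$ for all $\alpha$.
- If $D\cap R=\emptyset$, take $(A_0,D_0)=(\Omega,D)$. Then (3.2) says that $y_0\le y_\alpha$ for all $\alpha$.
- If (a) holds and (b) fails, then $A$ and $D$ are disjoint and both meet $B_1$. Take $(A_0,D_0)=(A,B_1)$ and $(A_1,D_1)=(B_1,D)$. Then (3.2) says only that $y_1\le y_0$.

In each case (3.2) defines a cone with non-empty interior in $E^{d+1}$. The map $\psi$ embeds the part of this cone near $0$ isometrically in $U$. This contradicts corollary 4.3. □

**THEOREM 5.2.** *(Regularity.)*

(a) *The points of $U$ that are not regular of order $d$ form a finite union of pieces of order $d-1$. The number of pieces is bounded by a function of $N$ alone.*

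(b) *Outside finitely many pieces of order $d^*-1$, every point of $V$ is regular of order $d^*$. Such regular points exist.*

(c) *The points that are regular of some order form a relatively open, dense subset of $V$.*

PROOF.

(a) Theorem 4.2 covers the points with $s(v)\le d-1$. It remains to cover the set $\Sigma$ of points $v\in U$ that have $s(v)=d$ and are not regular of order $d$. For such a point, let $B_1,\dots,B_d$ be the final classes of $G(v)$, and let $R$ be their union. Let $\psi$ be the embedding of theorem 3.3, restricted to a cube so small that its image lies in $U$.

*Step 1: there are solutions $z$ arbitrarily close to $v$ for which $z-v$ is non-constant on some $B_\alpha$.*

Otherwise (5.1) holds for some $\varepsilon$, which we may take so small that $\psi$ is defined on $(-\varepsilon,\varepsilon)^d$. Given $w$ and $y$ as in (5.1), put $u=\psi(y)$. Then $w=u$ on $R$, and the $B_\alpha$ are detached at $u$. By lemmas 3.1(b) and 5.1(a), both $M(w-u)$ and $M(u-w)$ meet $R$. Hence $w=u$.

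So $\psi$ maps $(-\varepsilon,\varepsilon)^d$ isometrically onto $\{w\in V\mid\|w-v\|<\varepsilon\}$. This is (5.2), and contradicts $v\in\Sigma$.

*Step 2: a finite classification of $\Sigma$.*

By step 1, after passing to a subsequence, we obtain solutions $z^n\to v$ and a vector $\omega\in\{1,\dots,N\}^N$ such that
$$(5.3)\qquad \operatorname{sign}\big[(z^n-v)_i-(z^n-v)_j\big]=\operatorname{sign}(\omega_i-\omega_j)\qquad\text{for all }i,j,n,$$
and $\omega$ is non-constant on some final class. Number the classes so that this class is $B_1$.

The *type* of $v$ consists of all the sets $A_i(v)$ and $D_i(v)$, the class $B_1$, and the vector $\omega$. There are at most $4^{N^2}N^{N+1}$ types.

*Step 3: if $v,\tilde v\in\Sigma$ have the same type, then $F=M(\tilde v-v)$ contains some $B_\alpha$ with $\alpha\ge2$.*

The graphs $G(v)$ and $G(\tilde v)$ coincide. By parts (b) and (c) of lemma 4.1, no arc leaves $F$. Hence $F$ contains at least one final class, and it contains every final class that it meets. If the assertion fails, then $F\cap R=B_1$.

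Let $\psi$ be the embedding at $v$, and put $u=\psi(\eta,0,\dots,0)$ for a small $\eta>0$. Then $u\in U$, and the $B_\alpha$ are detached at $u$. Define
$$F_1=M(u-v),\qquad F_2=M(\tilde v-u).$$
Theorem 3.3(a) gives $F_1\cap R=B_1$.

For small $\eta$, (2.3) gives $F_2\subseteq F$. The set $F_2$ is raisable at $u$, so it meets $R$ by lemma 5.1(a), and therefore meets $B_1$. Both $\tilde v-v$ and $u-v$ are constant on $B_1$, and hence so is $\tilde v-u$. Thus $F_2\cap R=B_1$ as well.

Now fix $\eta$, and let $z^n\to v$ and $\tilde z^n\to\tilde v$ be the sequences from step 2. By (2.3) and (5.3), for large $n$,

- $A=M(\tilde z^n-u)$ is the set of states that maximize $\omega$ over $F_2$;
- $D=M(u-z^n)$ is the set of states that minimize $\omega$ over $F_1$.

By lemma 3.1(b), $A$ is raisable and $D$ is lowerable at $u$. Each meets $R$ only within $B_1$. Since $F_1$ and $F_2$ both contain $B_1$, we have
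$$\omega_i\ \ge\ \max_{B_1}\omega\ >\ \min_{B_1}\omega\ \ge\ \omega_j\qquad\text{for all } i\in A,\ j\in D.$$
So $A\cap D=\emptyset$, contrary to lemma 5.1(b). This completes step 3.

If $d\ge2$, choose one state from each of $B_2,\dots,B_d$ to form $J$. By step 3, the points of a given type satisfy (2.4). If $d=1$, step 3 with $\tilde v=v$ shows that $\Sigma$ is empty.

(b), (c) By theorem 3.3, $U$ contains a cube of dimension $d$, which finitely many pieces of order $d-1$ cannot cover. So $U$ contains a point that is regular of order $d$. Taking $U=V$ gives (b), and letting $U$ vary gives (c). □

REMARK 1. The order $d^*-1$ in part (b) cannot be lowered. In example 2, at least three half-planes meet along the line of constant vectors, so no point of that line is regular.

With finitely many alternatives, $d^*$ can be expressed through subchains, as $n^*$ is in [13]. For $v\in V$ put $b(v)_i^{kl}=r_i^{kl}+P_i^{kl}v-v_i$. Call $(k,l)$ *tight* in state $i$ if
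$$b(v)_i^{kl}=\max_{k'\in L(i,l)}b(v)_i^{k'l}=0 .$$
Let $P[v]$ be the stochastic matrix whose $i$-th row is the average of the rows $P_i^{kl}$ over the tight pairs.

**COROLLARY 5.3.** *If all the sets $\Lambda(i)$ and $L(i,l)$ are finite, then $d^*$ is the maximum over $v\in V$ of the number of subchains (closed irreducible sets) of $P[v]$.*

PROOF. Let $B$ be a subchain of $P[v]$, and let $i\in B$. For $x$ near $v$, the minimum and maximum defining $(Tx)_i$ are attained at a pair that is tight at $v$. The row of such a pair is carried by $B$. Hence $T(v+t1_B)_i=v_i+t$ for small $|t|$, so $B$ is detached. Thus $P[v]$ has at most $d^*$ subchains.

Among the regular points of order $d^*$, choose $v$ with the fewest tight pairs in total. Tightness is a closed condition, so a nearby $w\in V$ has no new tight pairs. Since $w$ is also regular of order $d^*$, it has exactly the same ones. Hence $w-v=P[v](w-v)$. The null space of $I-P[v]$ therefore has dimension at least $d^*$, and its dimension is the number of subchains. □

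## VI. MARKOV RENEWAL PROGRAMS: A MERGING PROCEDURE

We now let each $\Lambda(i)$ be a singleton and drop the index $l$. The sets $L(i)$ remain arbitrary. Fix any $v^o\in V$, and define the *losses*
$$c_i^k=v_i^o-r_i^k-P_i^kv^o\ \ge0 .$$
Then $v^o+x\in V$ if and only if $x=T^ox$, where
$$(6.1)\qquad (T^ox)_i=\sup_{k\in L(i)}\,[P_i^kx-c_i^k].$$
Replacing the set of pairs $(c_i^k,P_i^k)$ by its closure does not change $T^o$, and we assume this has been done. The suprema in (6.1) are then attained.

A *loss-free subchain* is a non-empty set $C$ for which there are alternatives $k(i)$, $i\in C$, of loss zero such that $[P_{ij}^{k(i)}]_{i,j\in C}$ is stochastic and irreducible. Let $R^*$ be the union of these sets. Uniting overlapping loss-free subchains partitions $R^*$ into the $n^*$ critical classes of [13] and [1].

With infinitely many alternatives, it may be possible to leave a critical class at an arbitrarily small total loss, although no loss-free alternative leaves it. The following notion records this.

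An *exit* from $B\subseteq\Omega$ is a pair $(i,k)$ with $i\in B$, $k\in L(i)$ and $e=\sum_{j\notin B}P_{ij}^k>0$. Its *law* $p$ and its *price* $\gamma$ are given by
$$p_j=P_{ij}^k/e\quad(j\notin B),\qquad p_j=0\quad(j\in B),\qquad\gamma=c_i^k/e .$$
Let $Z(B)$ be the set of limits of laws along sequences of exits from $B$ whose prices tend to $0$. It is a compact, possibly empty, set of probability vectors carried by $\bar B$.

The procedure modifies a partition of $\Omega$ into *blocks*.

*step 0:* Let every state be a block.

*step 1:* Look for a non-empty family $\mathcal C$ of blocks, and vectors $p^B\in Z(B)$ for $B\in\mathcal C$, such that the matrix $\big[\sum_{j\in B'}p_j^B\big]_{B,B'\in\mathcal C}$ is stochastic and irreducible. If there is none, stop.

*step 2:* Replace the members of $\mathcal C$ by their union, and return to step 1.

Each $p^B$ vanishes on $B$, so $\mathcal C$ has at least two members. Hence there are at most $N-1$ mergers.

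Contracting closed sets of states is familiar from the decompositions of BATHER [4] and DE ALFARO [6]. Here the prices are recomputed after each contraction. In convex-analytic terms, the procedure is a facial reduction (cf. BORWEIN & WOLKOWICZ [5]) of the set
$$S=\{x\mid x_i\ge P_i^kx-c_i^k\ \text{ for all }i\in\Omega,\ k\in L(i)\}.$$

**LEMMA 6.1.** *Let $W$ be the space of vectors that are constant on each final block. Then $S\subseteq W$, and $S$ has non-empty interior relative to $W$. The final partition depends neither on the choices in step 1 nor on $v^o$.*

PROOF. Suppose that $x$ has a constant value $x_B$ on $B$. The inequalities defining $S$ with $i\in B$ hold trivially for pairs $(i,k)$ that are not exits. After division by $e$, the others become

$$(6.2)\qquad x_B\ge px-\gamma\qquad\text{for every exit from }B.$$

We show by induction that each $x\in S$ is constant on the current blocks. This is true at step 0. If it is true before a merger, then taking limits in (6.2) gives $x_B\ge p^Bx$ for $B\in\mathcal C$. The members of $\mathcal C$ on which $x$ is smallest thus form a closed set for the matrix in step 1. By irreducibility, $x$ is constant on the merged block. Hence $S\subseteq W$.

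Next, number the final blocks $Q_1,\dots,Q_t$ so that every $p\in Z(Q_s)$ gives positive mass to $Q_1\cup\dots\cup Q_{s-1}$. For $s=1$ this means $Z(Q_1)=\emptyset$. The numbering can be made one block at a time. Indeed, if no block could be chosen next, every unnumbered block $B$ would have a $p^B\in Z(B)$ carried by the unnumbered blocks. A subchain of the resulting stochastic matrix would then qualify in step 1, although the procedure has stopped.

By compactness, these masses are at least some $\theta\in(0,1]$. Define $z\in W$ by giving it the value $-\zeta_s$ on $Q_s$, where $\zeta_s=(\theta/2)^s$. All components of $z$ are negative, so
$$pz\le-\theta\zeta_{s-1}=-2\zeta_s\qquad\text{for }p\in Z(Q_s).$$
There is therefore an $\eta>0$ such that, for every $s$, each exit from $Q_s$ with $\gamma<\eta$ satisfies $pz\le-\frac32\zeta_s$. Otherwise a limit of exit laws would violate the last display.

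Put $x=\eta z$. An exit from $Q_s$ with $\gamma<\eta$ has $px-\gamma\le-\frac32\eta\zeta_s$. An exit with $\gamma\ge\eta$ has $px-\gamma\le-\eta\le-2\eta\zeta_s$. Since $x=-\eta\zeta_s$ on $Q_s$, all the inequalities (6.2) hold with slack at least $\eta\zeta_t/2$. So every $x'\in W$ with $\|x'-x\|\le\eta\zeta_t/4$ belongs to $S$.

Finally, $v^o+S$ is the set of supersolutions of $T$, and $W$ is the direction space of its affine hull. Hence $W$ depends on $T$ alone. □

**THEOREM 6.2.** *(Exact Count for One Decision Maker.) Let $B_1,\dots,B_d$ be the final blocks that meet $R^*$.*

(a) *For every $v\in V$, the difference $v-v^o$ has a constant value $y_\alpha$ on each $B_\alpha$. The set $V$ is a single piece of order $d$, and $v\mapsto y$ is an isometry of $V$ onto a set $Y\subseteq E^d$.*

(b) *$Y$ is closed and convex, and has non-empty interior in $E^d$. Hence $d^*=d$.*

(c) *Run the procedure again with all losses replaced by $0$. The dimension of the cone of rays $\{u\mid\lambda u\in Y\text{ for all }\lambda\ge0\}$ equals the number of resulting blocks that meet the original set $R^*$.*

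That a solution is determined by its restriction to $R^*$, and that these restrictions form a convex set, is known from [13] and [1]. We include the short arguments. What is new is the identification of the blocks, and with it the exact dimensions.

PROOF.

(a) The first assertion follows from $V-v^o\subseteq S$ and lemma 6.1.

Let $x$ and $x'$ be fixed points of $T^o$, and let $F=M(x-x')$. For $i\in F$, choose $k(i)$ with
$$(6.3)\qquad x_i=P_i^{k(i)}x-c_i^{k(i)} .$$
Then $(x-x')_i\le P_i^{k(i)}(x-x')$. So $F$ is closed under these alternatives and contains a subchain $C$ of them. Averaging (6.3) with the equilibrium distribution of $C$ shows that the losses $c_i^{k(i)}$ vanish on $C$. Thus $F$ meets $R^*$. Being a union of blocks, $F$ contains some $B_\alpha$. This proves (2.4) for a set $J$ consisting of one state from each $B_\alpha$.

(b) Let $\pi:W\to E^d$ be the linear surjection that lists the values on $B_1,\dots,B_d$. Clearly $Y\subseteq\pi(S)$.

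Conversely, let $x\in S$. Constant vectors are fixed by $T^o$, so lemma 2.1(b) shows that $(T^o)^nx$ decreases to a fixed point $x^\infty$. Let $C$ be a loss-free subchain, with matrix $P_C$. On $C$ we have $x\ge P_Cx$, so $x$ is constant there. Using the alternatives of $C$ in (6.1), we find by induction that $(T^o)^nx\ge x$ on $C$. Hence $x^\infty=x$ on $R^*$. Both vectors lie in $W$, so $\pi(x)=\pi(x^\infty)\in Y$.

Thus $Y=\pi(S)$. This set is convex, and it has non-empty interior by lemma 6.1. It is closed because it is isometric to the complete space $V$. Corollary 4.3 now gives $d^*=d$.

(c) Let $S^0=\{x\mid x_i\ge P_i^kx\text{ for all }i,k\}$. This is a cone contained in $S$, so $\pi(S^0)$ consists of rays.

Conversely, let $u$ be a ray, and let $x^\lambda$ be the fixed point of $T^o$ with $\pi(x^\lambda)=\lambda u$. By (a), $\|x^\lambda\|=\lambda\|u\|$. So $x^\lambda/\lambda$ has a limit point $x$ as $\lambda\to\infty$. Dividing each inequality of $S$ by $\lambda$ shows that $x\in S^0$, and $\pi(x)=u$. The cone of rays is therefore $\pi(S^0)$.

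The first two assertions of lemma 6.1 were proved using only that the losses are non-negative. So $S^0$ spans the space $W^0$ of vectors that are constant on the blocks of the second run. As $W^0\subseteq W$, these blocks are unions of blocks of the first run. The dimension of $\pi(W^0)$ is the number of them that contain some $B_\alpha$, which is the number that meet $R^*$. □

REMARK 2. The members of $S$ are constant on each critical class and span $W$. So each critical class lies in a single block, which recovers the bound $d^*\le n^*$ of [1]. For finite action sets equality holds, by [13]. The next example shows that, with compact action sets, $d^*$ can take any value from $1$ to $n^*$ while the loss-free alternatives stay the same.

**EXAMPLE 3.** Fix $N\ge2$ and $m\in\{1,\dots,N\}$, and let $g=0$. In each state $j\ge2$, one may stay or move to state $1$, with reward $0$ in both cases. In state $1$ the alternatives are $a\in[0,\frac12]$, with
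$$q_1^a=-a^m,\qquad P_{1j}^a=a^{j-1}\quad(j=2,\dots,N),\qquad P_{11}^a=1-\sum_{j=2}^Na^{j-1}.$$
Take $v^o=0$. The loss-free subchains are the singletons, so $n^*=N$ for every $m$.

For $j\ge2$, the set $Z(\{j\})$ consists of the unit mass at $1$. For $B=\{1,\dots,s\}$ with $s<N$, the exits are the pairs $(1,a)$ with $a>0$, and their prices lie between $\frac12a^{m-s}$ and $a^{m-s}$. Hence $Z(B)$ consists of the unit mass at $s+1$ if $s<m$, and is empty if $s\ge m$.

The procedure therefore attaches the states $2,\dots,m$ to state $1$, one at a time, and then stops. Thus
$$d^*=N-m+1 .$$
For $m=N$, all $N-1$ mergers are needed.

REMARK 3. The blocks in theorem 6.2(c) can be smaller than communicating classes, even with finitely many alternatives. Let state $1$ be absorbing with reward $0$. Let each of the states $2$ and $3$ either stay with reward $0$, or move with reward $-1$ to each of the other two states with probability $\frac12$. The rays are given by
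$$2u_2\ge u_1+u_3,\qquad 2u_3\ge u_1+u_2 .$$
This cone has dimension $3$ and contains $(0,2,3)$, although states $2$ and $3$ communicate. In this respect theorem 6.2(c) corrects the count by communicating classes in proposition 6.2 of the 1977 report version of [13].
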